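\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bk}{\mathbf{k}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Optimal prefactors in concentration inequalities\\ for the Ewens-Pitman model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$, Bercu and Favaro bounded the upper tail of the number $K_n$ of blocks by an explicit prefactor times $\exp(-nI)$, where $I$ is the large deviation rate. They asked for a better prefactor, and for analogues involving the number $K_{r,n}$ of blocks of size $r$. We study the smallest prefactor that is valid for all joint upper tails of additive functionals whose weights are sublinear, and convex from size $r$ onwards. This class contains $K_{r,n}$ and all linear combinations of $K_n,K_{1,n},\ldots,K_{r-1,n}$. For $\theta\geq0$ and $r\leq n$, we find the smallest prefactor exactly when $r$ divides $n$, and within a factor $4$ otherwise. In the first case it equals $r/\alpha$ if $\theta=0$. For $\theta<0$ it is bounded in $n$, and its supremum has order $r^{1-\theta}$. An example shows that a prefactor of the order obtained by Bercu and Favaro suffices for every additive functional with sublinear weights if and only if $\theta\geq\alpha$. The main tool is an inequality for harmonic renewal sequences, proved by counting the periodic trajectories of a renewal process.
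\end{abstract}

\section{Introduction}

The two-parameter family of random partitions of Pitman \cite{Pit95} extends the sampling formula of Ewens \cite{Ewe72}; see \cite[Chapter 3]{Pit06} for its constructions and main properties. Throughout the paper, $\alpha\in(0,1)$, $\theta>-\alpha$, $\theta_\alpha=\theta/\alpha$ and $\dN=\{1,2,\ldots\}$. Given a random partition of $\{1,\ldots,n\}$, let $K_{i,n}$ be its number of blocks of size $i$, let $\mathbf{K}_n=(K_{i,n})_{i\geq1}$, and let $K_n=\sum_iK_{i,n}$. Then $\mathbf{K}_n$ belongs to the set $\cP_n$ of sequences $\bk=(k_i)_{i\geq1}$ of nonnegative integers such that $\sum_i ik_i=n$. We always write $k=\sum_ik_i$. The Ewens-Pitman model is the distribution
\begin{equation}\label{EP}
\dP_{\alpha,\theta}(\mathbf{K}_n=\bk)=w_n(k)\,k!\prod_{i\geq1}\frac{p_i^{k_i}}{k_i!},
\qquad\text{where}\qquad p_i=\frac{\alpha}{i}\prod_{j=1}^{i-1}\Big(1-\frac{\alpha}{j}\Big)
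\end{equation}
and, for real $y\geq1$,
\begin{equation}\label{DEFW}
w_n(y)=\frac{nM_n(y)}{\alpha y},\qquad
M_n(y)=\frac{a_n\Gamma(\theta_\alpha+y)}{\Gamma(\theta_\alpha+1)\Gamma(y)},\qquad
a_n=\frac{\Gamma(n)\Gamma(\theta+1)}{\Gamma(n+\theta)}.
\end{equation}
The sequence $(p_i)$ is the Sibuya distribution. Its generating function is $1-(1-z)^\alpha$, it satisfies $\sum_{j\geq i}p_j=ip_i/\alpha$, and $p_i$ has order $i^{-1-\alpha}$.

\subsection{Background}

Feng and Hoppe \cite{FH98} proved a large deviation principle for $K_n/n$, and Favaro and Feng \cite[Theorem 1]{FF15} proved one for $K_{r,n}/n$. Both have speed $n$. We denote the rate functions by $I_\alpha$ and $I_{\alpha,r}$. They are convex, vanish at zero and do not depend on $\theta$. Using the Mittag-Leffler function, Bercu and Favaro \cite[Theorem 1.2]{BF25} showed that $I_\alpha$ also controls the tail of $K_n$ for finite $n$.

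\begin{thm}[Bercu-Favaro concentration inequality]\label{T-BF}
Let $n\geq1$ and $u\in(0,1)$, with $nu>1$ if $\theta<0$. Then
\begin{equation}\label{BF}
\dP_{\alpha,\theta}(K_n\geq nu)\leq\frac{a_nP_n}{\alpha\Gamma(\theta_\alpha+1)}\exp(-nI_\alpha(u)),
\end{equation}
where $P_n=(\lfloor\theta_\alpha\rfloor+n)^{\theta_\alpha}$ if $\theta>0$, and $P_n=1$ otherwise.
\end{thm}

The condition $nu>1$ does not appear in \cite{BF25}. It ensures the bound $\Gamma(\theta_\alpha+K_n)\leq\Gamma(K_n)$ used there, and without it \eqref{BF} fails for $\theta<0$, $n=1$ and $u$ close to $1$.

The prefactor in \eqref{BF} has order $n^{\theta_\alpha-\theta}$ if $\theta\geq0$, and order $n^{-\theta}$ if $\theta<0$. In \cite[Section 5]{BF25}, the authors ask whether it can be improved. They also leave open the problem of a concentration inequality for $K_{r,n}$, and propose the study of functionals of both $K_n$ and $K_{r,n}$. Since then, Peng and Zhou \cite{PZ25} have found the precise asymptotics of the left-hand side of \eqref{BF}, which for fixed $u\in(0,1)$ has order $n^{\theta_\alpha-\theta-1/2}\exp(-nI_\alpha(u))$, together with precise moderate deviations. Their results are asymptotic and concern $K_n$ alone. Non-asymptotic bounds for $K_n$ and $K_{r,n}$ on the scale $n^\alpha$, which do not involve the rate functions, are given in \cite{POR18}.

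\subsection{Our contribution}

We address the three questions together, by looking for the smallest prefactor that is valid for a whole class of events. The vector $X_n=\mathbf{K}_n/n$ takes its values in
\[
\Delta=\Big\{x\in[0,\infty)^{\dN}:\ \sum_{i\geq1}ix_i\leq1\Big\},
\]
which is convex, and compact for the product topology. For $x\in\Delta$, $f:\dN\to\dR$ and $B\subset\Delta$, set $|x|=\sum_ix_i$, $\langle f,x\rangle=\sum_if(i)x_i$ and
\begin{equation}\label{DEFI}
I(x)=\sum_{i:\,x_i>0}x_i\log\Big(\frac{x_i}{p_i|x|}\Big),\qquad I(B)=\inf_{x\in B}I(x).
\end{equation}
As we check in Lemma \ref{L-LDP}, $I$ is the large deviation rate function of $(X_n)$. In particular, the values of $I(B)$ corresponding to $\{K_n\geq nu\}$ and $\{K_{r,n}\geq nu\}$ are $I_\alpha(u)$ and $I_{\alpha,r}(u)$.

Let $\cF_\infty$ be the set of sublinear weights, that is, of functions $f:\dN\to\dR$ with $f(i)=o(i)$. For $r\in\dN$, let
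\[
\cF_r=\big\{f\in\cF_\infty:\ f(i+1)-f(i)\text{ is nondecreasing for }i\geq r\big\}.
\]
The values $f(1),\ldots,f(r-1)$ are unrestricted. The cone $\cF_r$ contains the indicator of $\{r\}$, every function that is constant from $r$ onwards, and weights such as $1/i$ and $-\log i$. For $r\in\dN\cup\{\infty\}$, let $\cB_r$ be the class of nonempty intersections of any number of sets
\[
\{x\in\Delta:\ \langle f,x\rangle\geq u\},\qquad f\in\cF_r,\quad u\in\dR.
\]
Thus $\cB_r$ covers the upper tail of $K_{r,n}$ and every closed convex constraint on the vector $(K_n,K_{1,n},\ldots,K_{r-1,n})/n$. By the Hahn-Banach theorem, $\cB_\infty$ consists of all nonempty closed convex subsets of $\Delta$. The optimal prefactor is
\begin{equation}\label{DEFC}
C_{n,r}=\sup_{B\in\cB_r}\ \dP_{\alpha,\theta}(X_n\in B)\exp(nI(B)).
\end{equation}
For the empirical measure of an independent sample, the analogous constant for closed convex sets is $1$, by an inequality of Csisz\'ar \cite{Csi84}. Our main result is the following counterpart for the Ewens-Pitman model.

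\begin{thm}\label{T-POS}
Let $\alpha\in(0,1)$ and $1\leq r\leq n$.
\begin{enumerate}
\item[(i)] If $0\leq\theta\leq\alpha$, then
\begin{equation}\label{MAIN}
\frac14\,w_n\Big(\frac nr\Big)\leq C_{n,r}\leq w_n\Big(\frac nr\Big)
=\frac r\alpha\,\frac{\Gamma(n)\,\Gamma(\theta+1)\,\Gamma(\theta_\alpha+n/r)}{\Gamma(n+\theta)\,\Gamma(\theta_\alpha+1)\,\Gamma(n/r)}.
\end{equation}
When $r$ divides $n$, we have $C_{n,r}=w_n(n/r)$, and the supremum is attained by the event $\{K_{r,n}\geq n/r\}$.
\item[(ii)] If $\theta\geq\alpha$, then $C_{n,r}=C_{n,\infty}=w_n(n)$, and the supremum is attained by the event $\{K_n\geq n\}$.
\end{enumerate}
\end{thm}

For fixed $r$, as $n\to\infty$,
\[
w_n\Big(\frac nr\Big)\sim\frac{\Gamma(\theta+1)}{\alpha\Gamma(\theta_\alpha+1)}\,r^{1-\theta_\alpha}n^{\theta_\alpha-\theta}.
\]
We point out three consequences. First, taking $r=1$ and letting $u$ tend to $1$, we see that for $\theta\geq0$ the best prefactor in \eqref{BF} that does not depend on $u$ is $w_n(n)$. The prefactor of Bercu and Favaro can therefore be improved only by a factor tending to $1$, in spite of the gain of $n^{-1/2}$ at each fixed level. Second, for $0\leq\theta\leq\alpha$, $r\leq n$ and $u\in[0,1/r]$,
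\begin{equation}\label{KRN}
\dP_{\alpha,\theta}(K_{r,n}\geq nu)\leq w_n\Big(\frac nr\Big)\exp(-nI_{\alpha,r}(u)),
\end{equation}
with equality at $u=1/r$ when $r$ divides $n$. For $\theta=0$ the prefactor is $r/\alpha$. For $\theta\geq\alpha$, the inequality holds with prefactor $w_n(n)$. Third, the theorem applies to ratios such as $K_{1,n}/K_n$, the estimator of $\alpha$ studied in \cite{BF26}. By the log-sum inequality applied to \eqref{DEFI}, for $s\in(p_r,1)$, $m\geq1$ and all $n\geq r$,
\[
\dP_{\alpha,0}\Big(\frac{K_{r,n}}{K_n}\geq s,\ K_n\geq m\Big)
\leq\frac r\alpha\exp\Big(-m\Big(s\log\frac{s}{p_r}+(1-s)\log\frac{1-s}{1-p_r}\Big)\Big).
\]

The upper bound in \eqref{MAIN} cannot extend to $\theta<0$, because $w_n(n/r)$ then tends to zero while $C_{n,r}\geq1$. In this range we show that the growth of the prefactor in \eqref{BF} can be removed for the whole class $\cB_r$, and we find the correct order in $r$.

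\begin{thm}\label{T-NEG}
Let $\alpha\in(0,1)$ and $-\alpha<\theta<0$. For all $r\in\dN$,
\[
\frac{r^{1-\theta}}{\alpha}\leq\sup_{n\geq1}C_{n,r}\leq
\frac{\Gamma(\theta+1)}{\alpha+\theta}\Big(\frac{4}{1-\alpha}\Big)^{-\theta_\alpha}r^{1-\theta}.
\]
\end{thm}

Both bounds tend to $r/\alpha$ as $\theta$ tends to zero. Our last result shows what is lost when the convexity of the weights, and then that of the events, is dropped. Let $C_n^*$ be the supremum in \eqref{DEFC} taken over all nonempty closed subsets of $\Delta$.

\begin{thm}\label{T-LOW}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$.
\begin{enumerate}
\item[(i)] If $\theta\leq\alpha$, then $C_{n,\infty}=w_n(1)=na_n/\alpha$ for all $n\geq1$. This has order $n^{1-\theta}$.
\item[(ii)] For every positive sequence $(\varepsilon_n)$ tending to zero, there is a nonnegative $f\in\cF_\infty$ such that the sets $B_n=\{x\in\Delta:\langle f,x\rangle\geq f(n)/n\}$ satisfy, for infinitely many $n$,
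\[
\dP_{\alpha,\theta}(X_n\in B_n)\geq\varepsilon_n\,w_n(1)\exp(-nI(B_n)).
\]
\item[(iii)] As $n\to\infty$, $\log C_n^*=2\sqrt{(\pi^2/6-1)n}+O(\log n)$.
\end{enumerate}
\end{thm}

If $\theta<\alpha$, then $n^{1-\theta}$ exceeds the prefactor in \eqref{BF} by a positive power of $n$. Hence, by Theorem \ref{T-POS}(ii) and Theorem \ref{T-LOW}(ii), a prefactor of the order of that in \eqref{BF} is valid at all levels for every $f\in\cF_\infty$ if and only if $\theta\geq\alpha$. This remains true if the multiplicative constant may depend on $f$. Part (iii) is a short consequence of a theorem of Flajolet and Szpankowski \cite{FS02}, to whom the constant $\pi^2/6-1$ is due.

The proofs do not use Mittag-Leffler functions. As in \cite[Lemma 2.1]{PZ25}, we read \eqref{EP} in terms of a random walk with Sibuya steps. A change of measure in the style of \cite{Csi84} then reduces the problem to bounding $\sum_kw_n(k)\dP(S_k=n)$ for a tilted walk $(S_k)$. The difficulty is that the bound must be uniform over all tilts, including those that are nearly periodic and those whose mean is very large. Lemma \ref{L-CYCLE} provides such a bound.

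\subsection{Organization of the paper}

Section \ref{S-REN} identifies the rate function, carries out the change of measure and proves the renewal inequality. Theorems \ref{T-POS}, \ref{T-NEG} and \ref{T-LOW} are proved in Sections \ref{S-POS}, \ref{S-NEG} and \ref{S-LOW}. Section \ref{S-END} lists what remains open.

\section{On the renewal structure of $\mathbf{K}_n$}\label{S-REN}

It follows from \eqref{DEFW} that
\begin{equation}\label{MONO}
\frac{w_n(k+1)}{w_n(k)}=\frac{k+\theta_\alpha}{k+1}.
\end{equation}
So $w_n(k)$ is nonincreasing in $k$ if $\theta\leq\alpha$, and nondecreasing if $\theta\geq\alpha$. As $w_n(1)$ and $w_n(n)$ have orders $n^{1-\theta}$ and $n^{\theta_\alpha-\theta}$, we have $\log w_n(k)=O(\log n)$ uniformly in $1\leq k\leq n$. Moreover, \eqref{EP} and \eqref{DEFI} give, for $\bk\in\cP_n$,
\begin{equation}\label{POINT}
\dP_{\alpha,\theta}(\mathbf{K}_n=\bk)\exp\big(nI(\bk/n)\big)=w_n(k)\mu(\bk),
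\qquad\text{where}\qquad
\mu(\bk)=k!\prod_{i:\,k_i>0}\frac{(k_i/k)^{k_i}}{k_i!}.
\end{equation}

\subsection{The rate function}

The first lemma is a standard application of the method of types. We include it to identify the exponent in \eqref{DEFC}. See \cite{Zam21} for general large deviation principles for discrete renewal models.

\begin{lem}\label{L-LDP}
The function $I$ is nonnegative, convex and continuous on $\Delta$. If $g(i)=O(i)$ and $\sum_ip_ie^{g(i)}\leq1$, then for all $x\in\Delta$,
\begin{equation}\label{GIBBS}
I(x)\geq\langle g,x\rangle.
\end{equation}
The sequence $(X_n)$ satisfies a large deviation principle with speed $n$ and rate function $I$. For $u\geq0$, we have $I(\{x:|x|\geq u\})=I_\alpha(u)$ and $I(\{x:x_r\geq u\})=I_{\alpha,r}(u)$.
\end{lem}

\begin{proof}
The function $(a,b)\mapsto a\log(a/b)$ is convex and at least $a-b$. This gives the convexity of $I$, as well as
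\[
I(x)-\langle g,x\rangle\geq\sum_{i\geq1}\big(x_i-|x|p_ie^{g(i)}\big)\geq0.
\]
The choice $g=0$ shows that $I\geq0$. If $f\in\cF_\infty$, then $\sum_{i>m}|f(i)|x_i\leq\sup_{i>m}|f(i)|/i$ on $\Delta$, so the series $\langle f,x\rangle$ converges uniformly and is continuous. Now
\[
I(x)=\sum_{i\geq1}x_i\log x_i-|x|\log|x|-\sum_{i\geq1}x_i\log p_i.
\]
The last two terms are continuous by the previous remark. The first series converges uniformly because $0\leq-x_i\log x_i\leq2x_i\log i+i^{-2}$. Hence $I$ is continuous.

An element of $\cP_n$ has at most $\sqrt{2n}$ nonzero entries. The usual estimate for the probability of a type \cite[Lemma 2.1.9]{DZ98} therefore gives $(n+1)^{-\sqrt{2n}}\leq\mu(\bk)\leq1$. By \eqref{POINT}, uniformly on $\cP_n$,
\[
\log\dP_{\alpha,\theta}(\mathbf{K}_n=\bk)=-nI(\bk/n)+o(n).
\]
Since $\cP_n$ has $e^{O(\sqrt n)}$ elements, the large deviation upper bound follows. For the lower bound, fix $x\in\Delta$, take $\lfloor nx_i\rfloor$ blocks of each size $i$, and put the remaining elements, if any, in one more block. The resulting points $\bk/n$ converge to $x$, and $I$ is continuous. The last assertion follows from the contraction principle, the uniqueness of rate functions, and the fact that $I_\alpha$ and $I_{\alpha,r}$ are nondecreasing on $[0,\infty)$.
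\end{proof}

\subsection{A change of measure}

Let $q=(q_i)$ be a probability distribution on $\dN$ with positive entries. We denote by $Y_1,Y_2,\ldots$ independent random variables with distribution $q$, and we set $S_0=0$ and $S_k=Y_1+\cdots+Y_k$. The hazard rate of $q$ is
\[
\lambda_i=\frac{q_i}{\sum_{j\geq i}q_j},\qquad\text{so that}\qquad q_i=\lambda_i\prod_{j=1}^{i-1}(1-\lambda_j).
\]

\begin{lem}\label{L-TILT}
Let $r\in\dN\cup\{\infty\}$, $B\in\cB_r$ and $b<I(B)$. There is a probability distribution $q$ on $\dN$ with positive entries such that, for all $n\geq1$,
\begin{equation}\label{TILT}
\dP_{\alpha,\theta}(X_n\in B)\leq e^{-nb}\,W_n(q),\qquad\text{where}\qquad W_n(q)=\sum_{k=1}^nw_n(k)\dP(S_k=n).
\end{equation}
If $r$ is finite, $q$ can be chosen so that $\lambda_i$ and $q_i/p_i$ are both nonincreasing for $i\geq r$.
\end{lem}

\begin{proof}
The compact set $\{I\leq b\}$ is disjoint from $B$. It is therefore disjoint from the intersection of finitely many of the half-spaces defining $B$, say $\{\langle f_j,\cdot\rangle\geq u_j\}$ for $1\leq j\leq m$. Put $\varphi_0=b-I$ and $\varphi_j=\langle f_j,\cdot\rangle-u_j$. These functions are continuous and concave on $\Delta$, and there is no point at which all of them are nonnegative. Consequently,
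\[
D=\big\{y\in\dR^{m+1}:\ \text{for some }x\in\Delta,\ y_j\leq\varphi_j(x)\text{ for all }0\leq j\leq m\big\}
\]
is closed, convex and does not contain the origin. Separating $D$ strictly from the origin, we obtain $t_0,\ldots,t_m$ with $\sup_{y\in D}\sum_jt_jy_j<0$. They are nonnegative, since $D$ is stable under decreasing any coordinate. In particular, $\sup_\Delta\sum_jt_j\varphi_j<0$. As $\varphi_0$ is bounded, this remains true if $t_0$ is slightly increased, so after rescaling we may assume that $t_0=1$.

Set $f=\sum_{j\geq1}t_jf_j\in\cF_r$, $u=\sum_{j\geq1}t_ju_j$ and $L=u-b$. Then $\langle f,x\rangle\geq u$ on $B$, and
\begin{equation}\label{SEP}
\langle f,x\rangle-I(x)<L\qquad\text{for all }x\in\Delta.
\end{equation}
The choice $x=0$ shows that $L>0$. Hence
\[
q_i=\frac1Z\,p_ie^{f(i)-Li},\qquad Z=\sum_{i\geq1}p_ie^{f(i)-Li},
\]
defines a probability distribution with finite mean $\nu$. At $x=q/\nu\in\Delta$, the left-hand side of \eqref{SEP} equals $L+(\log Z)/\nu$, so that $Z<1$. For $\bk\in\cP_n$ with $\bk/n\in B$, we deduce that
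\[
\prod_{i\geq1}\Big(\frac{q_i}{p_i}\Big)^{k_i}=Z^{-k}\exp\big(n\langle f,\bk/n\rangle-nL\big)\geq e^{nb}.
\]
The sum of $k!\prod_iq_i^{k_i}/k_i!$ over the elements of $\cP_n$ with $k$ blocks is $\dP(S_k=n)$. Thus \eqref{TILT} follows from \eqref{EP}.

Assume now that $r$ is finite. For $i\geq r$, the increments of $f$ are nondecreasing, and they are nonpositive because $f(i)=o(i)$. Hence $q_i/p_i$ is nonincreasing for $i\geq r$. On the same range,
\[
\frac{q_{i+1}}{q_i}=\frac{i-\alpha}{i+1}\,e^{f(i+1)-f(i)-L}
\]
is nondecreasing, and so is $1/\lambda_i=\sum_{j\geq0}q_{i+j}/q_i$.
\end{proof}

Letting $b$ increase to $I(B)$, we see that any upper bound on $W_n(q)$ valid for all the distributions $q$ in Lemma \ref{L-TILT} is an upper bound on $C_{n,r}$.

\subsection{An inequality for harmonic renewal sequences}

The next lemma is the main step. We run the renewal process with a source of randomness that is repeated with period $n$, and we show that it has at most $r$ trajectories of period $n$.

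\begin{lem}\label{L-CYCLE}
Let $r,n\in\dN$, and let $q$ be a probability distribution on $\dN$ with positive entries whose hazard rate $\lambda_i$ is nonincreasing for $i\geq r$. There is a random family $\cA$ of at most $r$ pairwise disjoint nonempty subsets of $\dZ/n\dZ$ such that, for $1\leq k\leq n$,
\begin{equation}\label{COUNT}
\dE\big[\#\{A\in\cA:\ \#A=k\}\big]=\frac nk\,\dP(S_k=n).
\end{equation}
In particular,
\begin{equation}\label{HARM}
\sum_{k=1}^n\frac nk\,\dP(S_k=n)\leq r.
\end{equation}
\end{lem}

\begin{proof}
For a nonempty set $A\subset\dZ/n\dZ$ and a site $z\in\dZ/n\dZ$, define the age
\[
d_A(z)=\min\{j\geq1:\ z-j\in A\}\in\{1,\ldots,n\}.
\]
It satisfies
\begin{equation}\label{AGE}
d_A(z+1)=\begin{cases}1&\text{if }z\in A,\\ d_A(z)+1&\text{if }z\notin A.\end{cases}
\end{equation}
Let $(U_z)_{z\in\dZ/n\dZ}$ be independent and uniform on $(0,1)$. Let $\cA$ be the family of all nonempty sets $A$ such that, for every site $z$,
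\begin{equation}\label{RULE}
z\in A\quad\Longleftrightarrow\quad U_z\leq\lambda_{d_A(z)}.
\end{equation}

We first prove \eqref{COUNT}. A fixed nonempty set $A$ cuts the cycle into arcs, one of length $d_A(z)$ ending at each $z\in A$. Along an arc of length $i$, the ages are $1,\ldots,i$ and only the last site is in $A$. So \eqref{RULE} holds along this arc with probability $(1-\lambda_1)\cdots(1-\lambda_{i-1})\lambda_i=q_i$. By independence,
\[
\dP(A\in\cA)=\prod_{z\in A}q_{d_A(z)}.
\]
Listing the arc lengths from a marked point gives a bijection between the sets of size $k$ with one marked point, and the pairs made of a site and a composition of $n$ into $k$ positive parts. Therefore $k\sum_{\#A=k}\dP(A\in\cA)=n\dP(S_k=n)$, which is \eqref{COUNT}.

Next, let $A,A'\in\cA$ and suppose that $d_A(z)=d_{A'}(z)$ for some $z$. By \eqref{RULE}, $z$ belongs to both sets or to neither, and \eqref{AGE} gives $d_A(z+1)=d_{A'}(z+1)$. Going around the cycle, we find that $A=A'$. Hence distinct members of $\cA$ have distinct ages at every site. They are also disjoint, since a common point $z$ would give both of them age $1$ at $z+1$.

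It remains to bound the size of $\cA$, which we may assume to be nonempty. Choose $A\in\cA$ and a site $z$ for which $d_A(z)$ is as large as possible, the maximum being taken over both $A$ and $z$, and call this value $d$. By \eqref{AGE} and maximality, $z\in A$. Any other member $A'$ of $\cA$ does not contain $z$, so \eqref{RULE} gives
\[
\lambda_{d_{A'}(z)}<U_z\leq\lambda_d,\qquad\text{while}\qquad d_{A'}(z)\leq d.
\]
As the hazard rate is nonincreasing from $r$ onwards, this forces $d_{A'}(z)\leq r-1$. The ages at $z$ being distinct, there are at most $r-1$ such sets $A'$. Thus $\#\cA\leq r$, and \eqref{HARM} follows by summing \eqref{COUNT} over $k$.
\end{proof}

Coupling renewal processes through their hazard rates is classical; see \cite{Bro80,Lin86}. For $r=1$, inequality \eqref{HARM} also follows from Kaluza's theorem on reciprocal power series \cite{Kal28}, applied to the log-convex sequence of tails of $q$. We do not know of an earlier proof of \eqref{HARM} for $r\geq2$.

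\section{Proof of Theorem \ref{T-POS}}\label{S-POS}

We begin with a lower bound that holds for all $\theta>-\alpha$. The set $B=\{x\in\Delta:x_r\geq1/r\}$ belongs to $\cB_r$, and the constraint $\sum_iix_i\leq1$ reduces it to a single point. If $r$ divides $n$, this point is $\bk/n$, where $\bk$ has $n/r$ blocks of size $r$. Since $\mu(\bk)=1$, identity \eqref{POINT} yields
\begin{equation}\label{LOWER}
C_{n,r}\geq\dP_{\alpha,\theta}(X_n\in B)\exp(nI(B))=w_n\Big(\frac nr\Big)\qquad\text{if $r$ divides $n$.}
\end{equation}

\subsection{The case $0\leq\theta\leq\alpha$}

The function $M_n$ extends to a nonnegative, nondecreasing and concave function on $[0,\infty)$. Indeed, it is constant if $\theta=0$ and linear if $\theta=\alpha$. If $0<\theta_\alpha<1$, an integration by parts in the Beta integral gives
\[
\frac{\Gamma(\theta_\alpha+y)}{\Gamma(y)}=\frac{\theta_\alpha}{\Gamma(1-\theta_\alpha)}\int_0^1(1-s^y)\,s^{\theta_\alpha-1}(1-s)^{-1-\theta_\alpha}\,ds,
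\]
and $y\mapsto1-s^y$ has the three properties.

Let $q$ be as in Lemma \ref{L-TILT}, and let $\cA$ be the family given by Lemma \ref{L-CYCLE}. By \eqref{DEFW} and \eqref{COUNT},
\[
W_n(q)=\frac1\alpha\sum_{k=1}^nM_n(k)\,\frac nk\,\dP(S_k=n)=\frac1\alpha\,\dE\Big[\sum_{A\in\cA}M_n(\#A)\Big].
\]
List the sizes of the members of $\cA$, and complete the list with zeros to obtain $y_1,\ldots,y_r$. The members of $\cA$ are disjoint, so $y_1+\cdots+y_r\leq n$. Consequently,
\[
\sum_{A\in\cA}M_n(\#A)\leq\sum_{j=1}^rM_n(y_j)\leq rM_n\Big(\frac{y_1+\cdots+y_r}{r}\Big)\leq rM_n\Big(\frac nr\Big).
\]
This proves that $C_{n,r}\leq w_n(n/r)$. By \eqref{LOWER}, equality holds when $r$ divides $n$.

Otherwise, write $n=(k-1)r+j$ with $k\geq2$ and $1\leq j<r$. The set
\[
\{x\in\Delta:\ x_r\geq(k-1)/n,\ x_j\geq1/n\}
\]
belongs to $\cB_r$. Its only point is $\bk/n$, where $\bk$ has $k-1$ blocks of size $r$ and one block of size $j$. Here $\mu(\bk)=(1-1/k)^{k-1}$. Since $(k-1)r\leq n\leq kr$, we obtain from \eqref{POINT} that
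\[
C_{n,r}\geq\frac{nM_n(k)}{\alpha k}\Big(1-\frac1k\Big)^{k-1}
\geq\frac r\alpha\,M_n\Big(\frac nr\Big)\Big(1-\frac1k\Big)^k\geq\frac14\,w_n\Big(\frac nr\Big).
\]
Part (i) is proved.

\subsection{The case $\theta\geq\alpha$}

For fixed $n$, the events $\{S_k=n\}$ are disjoint. Hence Lemma \ref{L-TILT} and \eqref{MONO} give, for all $\theta>-\alpha$,
\begin{equation}\label{CRUDE}
C_{n,\infty}\leq\max_{1\leq k\leq n}w_n(k)=\max\{w_n(1),w_n(n)\}.
\end{equation}
If $\theta\geq\alpha$, the maximum is $w_n(n)$. Together with \eqref{LOWER} for $r=1$, this gives
\[
w_n(n)\leq C_{n,1}\leq C_{n,r}\leq C_{n,\infty}\leq w_n(n).
\]
The extremal set $\{x\in\Delta:x_1\geq1\}$ coincides with $\{x\in\Delta:|x|\geq1\}$, which completes the proof of Theorem \ref{T-POS}. \qed

\section{Proof of Theorem \ref{T-NEG}}\label{S-NEG}

Set $\beta=-\theta_\alpha\in(0,1)$. By convexity, for $s\in(0,1)$ and $j\geq1$,
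\begin{equation}\label{ELEM}
1-\frac sj\leq\Big(\frac{j}{j+1}\Big)^s.
\end{equation}
With $s=-\theta$, this shows that $n^\theta a_n$ is nondecreasing in $n$. It starts from $1$ and tends to $\Gamma(\theta+1)$. Using also \eqref{ELEM} with $s=\beta$, we get
\begin{equation}\label{AN}
1\leq n^\theta a_n\leq\Gamma(\theta+1)\qquad\text{and}\qquad
M_n(k)=a_n\prod_{j=1}^{k-1}\Big(1-\frac\beta j\Big)\leq a_nk^{-\beta}.
\end{equation}
The lower bound in the theorem follows from \eqref{LOWER} with $n=r$, as $w_r(1)=ra_r/\alpha\geq r^{1-\theta}/\alpha$.

For the upper bound, let $q$ be as in Lemma \ref{L-TILT}. Since $M_n$ is now decreasing, we have to show that small values of $k$ contribute little to \eqref{HARM}. Define $H(0)=0$ and
\[
H(k)=\sum_{j=1}^k\frac nj\,\dP(S_j=n).
\]
We claim that, for all $k\geq1$,
\begin{equation}\label{HK}
H(k)\leq r\min\{1,\varepsilon k\},\qquad\text{where}\qquad\varepsilon=\frac{4}{1-\alpha}\Big(\frac rn\Big)^\alpha.
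\end{equation}

The bound $H(k)\leq r$ follows from \eqref{HARM}. For the other one, put $v(i)=iq_i$ if $i\geq1$, and $v(i)=0$ if $i\leq0$. For $i\geq r$, the monotonicity of $q_i/p_i$ gives
\[
q_i\leq\frac{p_i}{p_r}\qquad\text{and}\qquad
\frac1{\lambda_i}=\sum_{j\geq i}\frac{q_j}{q_i}\leq\sum_{j\geq i}\frac{p_j}{p_i}=\frac i\alpha.
\]
Hence $v(i)/r$ and $\dP(Y_1\geq i)$ are both at most $\prod_{j=r}^{i-1}(1-\alpha/j)$. By \eqref{ELEM},
\begin{equation}\label{TAILS}
v(i)\leq r\Big(\frac ri\Big)^\alpha\qquad\text{and}\qquad\dP(Y_1\geq i)\leq\Big(\frac ri\Big)^\alpha,
\end{equation}
and these bounds are trivially true for $1\leq i<r$. In particular, $\dP(Y_1>y)\leq(r/y)^\alpha$ for all real $y>0$. Markov's inequality then yields
\begin{equation}\label{MARKOV}
\dP\Big(S_k>\frac n2\Big)\leq\dP\Big(\sum_{j=1}^k\min\Big\{Y_j,\frac n2\Big\}\geq\frac n2\Big)
\leq\frac{2k}{n}\int_0^{n/2}\Big(\frac ry\Big)^\alpha dy=\frac{k}{1-\alpha}\Big(\frac{2r}{n}\Big)^\alpha.
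\end{equation}

By exchangeability, for $j,m\geq1$,
\[
\frac mj\,\dP(S_j=m)=\dE\big[Y_j\mathbf{1}_{\{S_j=m\}}\big]=\dE[v(m-S_{j-1})].
\]
Together with \eqref{HARM}, this shows that
\begin{equation}\label{HV}
H(k)=\dE\Big[\sum_{j=0}^{k-1}v(n-S_j)\Big]\qquad\text{and}\qquad
\dE\Big[\sum_{j\geq0}v(m-S_j)\Big]\leq r\quad\text{for all }m\in\dZ.
\end{equation}
Split the first sum at $\tau=\min\{j:S_j>n/2\}$. By \eqref{TAILS}, each term with $j<\tau$ is at most $r(2r/n)^\alpha$. Terms with $j\geq\tau$ occur only if $\tau<k$. By the strong Markov property at $\tau$ and the second part of \eqref{HV}, their total expectation is at most $r\dP(\tau<k)\leq r\dP(S_k>n/2)$. Using \eqref{MARKOV}, we conclude that
\[
H(k)\leq rk\Big(\frac{2r}{n}\Big)^\alpha\Big(1+\frac1{1-\alpha}\Big)\leq r\varepsilon k,
\]
which proves \eqref{HK}.

Finally, we write $k^{-\beta}=\int_k^\infty\beta y^{-\beta-1}dy$ and apply \eqref{AN} and \eqref{HK} to obtain
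\begin{align*}
W_n(q)&\leq\frac{a_n}{\alpha}\sum_{k=1}^nk^{-\beta}\,\frac nk\,\dP(S_k=n)
=\frac{a_n}{\alpha}\int_0^\infty\beta y^{-\beta-1}H(\lfloor y\rfloor)\,dy\\
&\leq\frac{ra_n}{\alpha}\int_0^\infty\beta y^{-\beta-1}\min\{1,\varepsilon y\}\,dy
=\frac{ra_n\varepsilon^\beta}{\alpha(1-\beta)}
=\frac{n^\theta a_n}{\alpha+\theta}\Big(\frac{4}{1-\alpha}\Big)^\beta r^{1-\theta}.
\end{align*}
Since $n^\theta a_n\leq\Gamma(\theta+1)$, the proof of Theorem \ref{T-NEG} is complete. \qed

\section{Proof of Theorem \ref{T-LOW}}\label{S-LOW}

If $\theta\leq\alpha$, then \eqref{MONO} and \eqref{CRUDE} give $C_{n,\infty}\leq w_n(1)$. The reverse inequality follows from \eqref{LOWER} with $r=n$. This proves (i). The weight used there depends on $n$, and (ii) asks for a single weight that does almost as badly.

\subsection{The case of a single functional}

We choose integers $1=n_0<n_1<n_2<\cdots$ recursively. Given $n_{j-1}$, put $\eta_j=2^{-j}$. Since $\alpha<1$, there is $t_j>0$ small enough that
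\[
\delta_j=\big(1-e^{-t_j\eta_j/4}\big)^\alpha-\big(e^{t_jn_{j-1}}-1\big)>0.
\]
Since $\log p_n=O(\log n)$, we can then take $n_j>n_{j-1}$ large enough that
\[
\varepsilon_{n_j}\leq\delta_j\qquad\text{and}\qquad\kappa_j:=\log\Big(\frac{\delta_j}{p_{n_j}}\Big)\leq\frac{n_jt_j\eta_j}{4}.
\]
Define $f(n_j)=\eta_jn_j$ for $j\geq1$, and $f(i)=0$ for all other $i$. Then $f$ is nonnegative and belongs to $\cF_\infty$.

Fix $j\geq1$ and write $n,\eta,t,\delta,\kappa$ for the quantities with index $j$. Set
\[
L=t\eta-\frac\kappa n\geq\frac{3t\eta}{4}\qquad\text{and}\qquad g(i)=tf(i)-Li.
\]
We have $p_ne^{g(n)}=\delta$. If $i>n_{j-1}$ and $i\neq n$, then $f(i)\leq\eta i/2$, so that $e^{g(i)}\leq e^{-t\eta i/4}$. If $i\leq n_{j-1}$, then $f(i)\leq n_{j-1}$, so that
\[
e^{g(i)}\leq e^{tn_{j-1}}e^{-t\eta i/4}\leq e^{-t\eta i/4}+e^{tn_{j-1}}-1.
\]
Summing against the Sibuya distribution, we find that
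\[
\sum_{i\geq1}p_ie^{g(i)}\leq\delta+1-\big(1-e^{-t\eta/4}\big)^\alpha+\big(e^{tn_{j-1}}-1\big)=1.
\]
Hence \eqref{GIBBS} applies. For $x\in B_n=\{x\in\Delta:\langle f,x\rangle\geq\eta\}$, it gives $I(x)\geq t\eta-L=\kappa/n$. Moreover, $X_n\in B_n$ whenever the partition has a single block. Therefore,
\[
\dP_{\alpha,\theta}(X_n\in B_n)\geq w_n(1)p_n=\delta\,w_n(1)e^{-\kappa}\geq\varepsilon_nw_n(1)\exp(-nI(B_n)).
\]
This holds for every $n=n_j$ with $j\geq1$, which proves (ii).

\subsection{The case of arbitrary closed sets}

In their study of the redundancy of renewal processes, Flajolet and Szpankowski \cite{FS02} proved, in a more precise form, that the quantities $\mu(\bk)$ in \eqref{POINT} satisfy
\begin{equation}\label{FS}
\log\sum_{\bk\in\cP_n}\mu(\bk)=2\sqrt{(\pi^2/6-1)n}+O(\log n).
\end{equation}
Let $R_n=\sum_{\bk\in\cP_n}w_n(k)\mu(\bk)$. Since $\log w_n(k)=O(\log n)$ uniformly in $k$, the right-hand side of \eqref{FS} also describes $\log R_n$.

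We have $I(B)\leq I(\bk/n)$ whenever $\bk/n\in B$, so \eqref{POINT} gives $C_n^*\leq R_n$. Conversely, let $J=\max_\Delta I<\infty$, and sort the elements of $\cP_n$ by the value of $\lfloor nI(\bk/n)\rfloor$. There are at most $nJ+1$ classes, so one of them, with value $\ell$ say, contributes at least $R_n/(nJ+1)$ to $R_n$. The closed set $B=\{x\in\Delta:I(x)\geq\ell/n\}$ contains $\bk/n$ for each $\bk$ in this class. By \eqref{POINT},
\[
C_n^*\geq e^\ell\,\dP_{\alpha,\theta}(X_n\in B)\geq\frac{R_n}{e(nJ+1)}.
\]
This proves (iii) and completes the proof of Theorem \ref{T-LOW}. \qed

\section{Concluding remarks}\label{S-END}

The inequality of Bercu and Favaro extends to $K_{r,n}$, and to all the events in $\cB_r$, with the exact large deviation rate. The optimal prefactor changes its behaviour at $\theta=0$ and at $\theta=\alpha$. For $\theta\geq0$ and $r$ dividing $n$, it is attained by a partition into blocks of equal size. This size is $r$ if $\theta\leq\alpha$, and $1$ if $\theta\geq\alpha$.

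Three constants are not determined here. For $0\leq\theta<\alpha$ and $r$ not dividing $n$, we know $C_{n,r}$ only within a factor $4$. For $\theta<0$, Theorem \ref{T-NEG} gives the order of $\sup_nC_{n,r}$, but not the joint dependence on $n$ and $r$. For $\theta>\alpha$ and $r\geq2$, the prefactor $w_n(n)$ is optimal for the class $\cB_r$, but we do not claim that it is optimal for $K_{r,n}$ alone. When $r$ divides $n$, \eqref{LOWER} shows that it then exceeds the optimum by at most the factor $w_n(n)/w_n(n/r)$, which tends to $r^{\theta_\alpha-1}$.

Lemma \ref{L-CYCLE} does not involve the Sibuya distribution. It may therefore be useful for other Gibbs partitions whose block weights, divided by $i!$, are eventually log-convex.

\end{document}
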